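# General hypotheses in sparse regression beyond root-n sparsity: reduction to a Gaussian shift game

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with $p\ge n$ variables, $O(s)$ non-zero and polynomially bounded coefficients, Gaussian noise of known variance, and a Gaussian design with unknown, well-conditioned covariance. Let $\rho=s\log p/n\to0$. We compare this model with a game that involves no design: the parameter is observed in white noise of level $n^{-1/2}$, and an opponent who has seen a fraction $\rho$ of the noise adds a bias of Euclidean length at most $\rho$.

For arbitrary null and alternative sets, any size and power attainable in the game are attainable in regression, conditionally on a typical design. The converse holds for every hypothesis about at most $n$ coefficients, provided that $p\ge n^6$, or that the design is standard Gaussian with polynomially more than $s^2$ nuisance variables. Both directions lose constant factors in the parameters of the game and $o(1)$ in risk. For at most $s\log p$ coefficients and as many nuisance variables, the unconditional minimax risk is characterized in the same sense by an opponent who sees nothing. The results extend to bounded losses under a mild covering condition. The procedures are not claimed to be computationally efficient.

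*Keywords:* composite hypothesis, minimax risk, comparison of experiments, conditional inference, general functionals

# 1 Introduction

In a regular parametric model, the best power against any alternative can be read from a Gaussian shift experiment. High-dimensional regression has been treated one hypothesis at a time. Once the sparsity exceeds $\sqrt n/\log p$, the Gaussian shift gives the wrong answer even for a single coefficient. This paper identifies a model that replaces it.

We observe
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I_n).\tag{1.1}$$
The rows of $X\in\mathbb R^{n\times p}$ are i.i.d. $N(0,\Sigma)$ and independent of $\varepsilon$, and $p\ge n\ge3$. The unknown $\Sigma$ belongs to the class $\mathcal S$ of covariance matrices with eigenvalues in $[1/\kappa,\kappa]$, where $\kappa\ge2$ is fixed. The parameter lies in
$$\mathcal B=\{\beta:\|\beta\|_0\le2s,\ \|\beta\|_\infty\le p\}.$$
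Throughout,
$$h=s\log p,\qquad \rho=h/n .$$

Zhu and Bradic (2017) proposed a test of
$$H_0:\beta\in\mathcal B_0\tag{1.2}$$
for a general set $\mathcal B_0$. They left open the optimal power for (1.2) and noted the lack of a minimax theory for general functionals of $\beta$. The following questions arise from their discussion.

**Example 1.1 (General null sets).** Their test has power when the $\ell_\infty$ distance from $\beta$ to $\mathcal B_0$ is much larger than $n^{-1/4}$, assuming $s=o(n^{1/4}/\sqrt{\log p})$. What can be guaranteed in other norms, and for all $s=o(n/\log p)$?

**Example 1.2 (Linear functionals with many loadings).** How accurately can $w^\top\beta$ be determined when $w$ has far more than $s$ non-zero entries?

**Example 1.3 (Quadratic forms).** For a large group $G$ of coefficients, how large must $\|\beta_G\|_2^2$ be to be distinguished from zero?

We show that such questions reduce to one model,
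$$Z=\beta+n^{-1/2}\xi+b,\qquad \xi\sim N(0,I),\quad \|b\|_2\le\rho .$$
Here $b$ is chosen by an opponent who knows $\beta$ and sees a copy of $\xi$ with squared correlation $\rho$. Our results are as follows, each up to constants in the model and $o(1)$ in risk.

- Regression is at least as informative as this game for every hypothesis on the whole vector (Theorem 1).
- Conditionally on the design, it is no more informative for problems about at most $n$ coefficients, when there are enough nuisance variables (Theorem 2).
- For at most $s\log p$ coefficients, the unconditional problem with unknown $\Sigma$ is characterized as well (Theorem 3).

No convexity, smoothness or symmetry is required of the hypotheses.

## 1.1 Related Work

Debiasing (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) gives inference on single coefficients when $s=o(\sqrt n/\log p)$. Its guarantees hold conditionally on the design. Javanmard and Lee (2020) test (1.2) under the same sparsity condition and establish optimality for special cases. Their paper and that of Zhu and Bradic are the closest to ours in aim.

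For larger $s$, the results we know concern particular problems. Cai and Guo (2017) found the rate $n^{-1/2}+\rho$ for one coefficient with unknown $\Sigma$; see also Javanmard and Montanari (2018). Carpentier and Verzelen (2021) study tests of the sparsity level. Xie and Huang (2026) study linear functionals with general loadings. Their bounds can differ when $s\gg\sqrt n/\log p$, and they give computational evidence in favor of the upper one. In related directions, Guo et al. (2021) give tests for quadratic forms when $s\lesssim\sqrt n/\log p$, and Armstrong, Kolesár and Kwon (2020) give fixed-design optimality theory for one coefficient under convex constraints.

Several ingredients are borrowed.

- Comparing a model with a Gaussian experiment follows Le Cam; see Brown and Low (1996).
- Normalized correlations between design and response were used by Ingster, Tsybakov and Verzelen (2010) and by Carpentier and Verzelen (2021).
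- Splitting a response with added noise is standard in selective inference (Tian and Taylor, 2018).
- Hiding a sparse nuisance direction is the idea behind the lower bound of Cai and Guo (2017). Our Lemma 4 turns it into a soft covering statement in the sense of Wyner (1975) and Han and Verdú (1993).
- Opponents with a noisy view appear in coding theory (Sarwate, 2010).
- The examples use moment matching as in Lepski, Nemirovski and Spokoiny (1999).

To our knowledge, the game and its two-sided comparison with regression are new.

## 1.2 Notations and organization of the paper

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The standard Gaussian measure in any dimension is $\gamma$, and its density is $\varphi$. For a function $f$, $\|f\|_q$ is its $L^q(\gamma)$ norm. Constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on $\kappa$ and on an exponent $\nu\in(0,1]$ introduced below.

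Section 2 defines the game. Section 3 states the main results, and Section 4 returns to the examples. Section 5 discusses limitations. All proofs are in the Supplementary Materials.

# 2 The Gaussian shift game

## 2.1 Decision problems

A *problem* consists of a set $\Theta\subseteq\mathcal B$, a measurable space of actions, and a loss $\ell(\beta,a)\in[-1,1]$. Rules $\hat a$ may be randomized. The conditional and unconditional minimax risks are
$$\mathcal R(X)=\inf_{\hat a}\sup_{\beta\in\Theta}\mathbb E_\beta[\ell(\beta,\hat a)\mid X],\qquad
\bar{\mathcal R}=\inf_{\hat a}\sup_{\beta\in\Theta,\,\Sigma\in\mathcal S}\mathbb E_{\beta,\Sigma}\,\ell(\beta,\hat a).$$
Since $\Theta$ is bounded, the conditional risk of a fixed rule based on $Y$ is Lipschitz in $X$, uniformly over rules and parameters. Hence $\mathcal R(X)$ is continuous, and nearly optimal rules can be chosen measurably in $X$ by keeping them constant on small cubes. In particular,
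$$\bar{\mathcal R}\le\sup_{\Sigma\in\mathcal S}\mathbb E_\Sigma\mathcal R(X).\tag{2.1}$$

To test $\mathcal B_0$ against a disjoint set $\mathcal B_1$, take $\Theta=\mathcal B_0\cup\mathcal B_1$ and $a\in\{0,1\}$. Put $\ell=a-\alpha$ on $\mathcal B_0$ and $\ell=\pi-a$ on $\mathcal B_1$. Risk at most $\eta$ then means size at most $\alpha+\eta$ and power at least $\pi-\eta$.

A problem is *tame* if the functions $\ell(\beta,\cdot)$, $\beta\in\Theta$, can be covered by $p^{20s}$ sup-norm balls of radius $n^{-1/2}$. Every testing problem is tame, since only two such functions occur. So is every problem whose loss depends on $\beta$ only through its support, or through a functional taking at most $p^{20s}$ values.

A problem *concerns* $G\subset\{1,\dots,p\}$ if its loss depends on $\beta$ only through $\beta_G$ and
$$\Theta=\{\beta:\beta_G\in\Theta_G,\ \|\beta_{G^c}\|_0\le s,\ \|\beta_{G^c}\|_\infty\le p\},$$
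where $\Theta_G$ is any set of $s$-sparse vectors in $[-p,p]^G$. We write $d=|G|$.

## 2.2 The game

Fix $\sigma>0$, $r\in[0,1)$ and $\delta\ge0$, and let $\xi_1,\xi_2$ be independent $N(0,I_p)$ vectors. In the game $(\sigma,r,\delta)$ the statistician observes
$$Z=\beta+\sigma\big(\sqrt r\,\xi_1+\sqrt{1-r}\,\xi_2\big)+b(\xi_1),\qquad \|b(\cdot)\|\le\delta .\tag{2.2}$$
Its value is
$$\mathcal R^*(\sigma,r,\delta)=\inf_{\hat a}\sup_{\beta\in\Theta}\sup_b\mathbb E\,\ell(\beta,\hat a(Z)),$$
where $b$ ranges over measurable functions. Letting the opponent randomize does not change the value. We abbreviate
$$\mathcal R^*_K=\mathcal R^*(K/\sqrt n,\,K\rho,\,K\rho).$$

**Lemma 1.**

1. *$\mathcal R^*$ is nondecreasing in each argument.*
2. *If the problem concerns $G$, the value is unchanged when the game is played in $\mathbb R^G$.*
3. *If in addition $d\le h$, then $\mathcal R^*(\sigma,r,\delta)\le\mathcal R^*(\sigma,0,\delta+3\sigma\sqrt{rh})+2e^{-h}$.*

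When $h=o(\sqrt n)$, the bias in $\mathcal R_K^*$ is negligible compared with the noise level, and the game is an ordinary Gaussian shift. The opponent matters beyond this threshold.

# 3 Reduction of regression to the game

## 3.1 Construction of the statistic

We first build from the regression data a vector that can be passed to a rule designed for the game.

**Step 1: Extract a white part of the design.** Write $X=\kappa^{-1/2}\Xi+M$, where $\Xi$ has i.i.d. $N(0,1)$ entries and $M$ is independent with rows $N(0,\Sigma-\kappa^{-1}I)$.

**Step 2: Compute a pilot.** Let $Y^\pm=Y\pm\varepsilon'$ with a fresh $\varepsilon'\sim N(0,I_n)$. These two vectors are independent given the design. Let $\hat\beta$ minimize $\|Y^+-X\beta'\|$ over a finite net $\mathcal N\subseteq\Theta$.

**Step 3: Correct the pilot and complete the noise.** Let $y$ be the projection of $(Y^--X\hat\beta)/(8\sqrt n)$ onto the ball of radius $1/2$. With a fresh $\xi\sim N(0,I_p)$, put
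$$\hat Z=\hat\beta+\sigma_0\Big(\Xi^\top y+\sqrt{1-\|y\|^2}\,\xi\Big),\qquad \sigma_0=8\sqrt{\kappa/n}.\tag{3.1}$$

Step 1 uses $\Sigma$, but it serves only to show that a good rule exists for the realized design. Once that is known, a nearly minimax rule for the fixed design $X$ does as well, and such a rule is defined without reference to $\Sigma$.

## 3.2 Theoretical properties

The first theorem applies to hypotheses that may involve all $p$ coefficients.

**Theorem 1.** *There are constants $K,C$, depending only on $\kappa$, such that the following holds whenever $K\rho\le1/2$. For every tame problem and every $\Sigma\in\mathcal S$,*
$$\mathbb P\big(\mathcal R(X)\le\mathcal R^*_K+C\sqrt\rho\big)\ge1-3p^{-s}.$$
*Moreover, $\bar{\mathcal R}\le\mathcal R_K^*+C\sqrt\rho$.*

The second theorem shows that the nuisance coefficients can imitate every strategy of the opponent.

**Theorem 2.** *Let $\rho\le1/2$, and let the problem concern a set $G$ with $d\le n$. Suppose that either*

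*(a) $\Sigma=I$ and $p-d\ge s^2p^\nu$, or*

*(b) $\Sigma\in\mathcal S$ is arbitrary and $p\ge n^6$.*

*Then there are constants $c,C$, not depending on the problem, such that*
$$\mathbb P\big(\mathcal R(X)\ge\mathcal R^*_c-Cp^{-c}\big)\ge1-Cp^{-c}.$$

For a tame problem satisfying the conditions of Theorem 2, as $\rho\to0$ we therefore have
$$\mathcal R^*_c-o_P(1)\le\mathcal R(X)\le\mathcal R^*_K+o_P(1).\tag{3.2}$$
The same two constants work for every such problem. Thus (3.2) determines the difficulty of each individual hypothesis, and not merely of the hardest one.

*Remark* 1. The following intuition explains the two roles of $\rho$. The pilot error accounts for a share $\rho$ of the residual variance. Given the design, this share is not random: it is one of $e^{O(h)}$ fixed vectors, selected by the parameter and the pilot. Selecting among $e^{h}$ Gaussian vectors is comparable to seeing one and moving it a distance $\sqrt h$. On the scale of $\beta$, this move has length $n^{-1/2}\sqrt\rho\sqrt h=\rho$.

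*Remark* 2. Theorem 2 concerns conditional guarantees, for which knowing $\Sigma$ is of no use. It is compatible with the better unconditional results available for known $\Sigma$ (Javanmard and Montanari, 2018).

We next consider unconditional guarantees with unknown $\Sigma$.

**Theorem 3.** *Let $\rho\le1/2$, and let the problem concern a set $G$ with $d\le n$ and $p-d\ge s^2p^\nu$. Then*
$$\bar{\mathcal R}\ge\mathcal R^*(c/\sqrt n,\,0,\,c\rho)-Cp^{-c}.$$
*If in addition the problem is tame, $K\rho\le1/2$ and $d\le s\log p$, then*
$$\bar{\mathcal R}\le\mathcal R^*(C/\sqrt n,\,0,\,C\rho)+C\sqrt\rho .$$

For $d\le s\log p$, testing any two sets of values of $\beta_G$ is thus as hard as testing their Euclidean neighborhoods of radius $\asymp s\log p/n$ in a Gaussian shift.

# 4 Applications

## 4.1 Example 1.1 (continued)

**Corollary 1.** *Let $K\rho\le1/2$ and $t>0$. Let $|\cdot|_*\le\|\cdot\|$ be a seminorm and put $w_*=\mathbb E|\xi|_*$ for $\xi\sim N(0,I_p)$. For every $\mathcal B_0\subseteq\mathcal B$ there is a test against*
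$$\Big\{\beta\in\mathcal B:\ \inf_{\beta_0\in\mathcal B_0}|\beta-\beta_0|_*>2K\Big(\frac{w_*+t}{\sqrt n}+\rho\Big)\Big\}$$
*whose error probabilities are at most $e^{-t^2/2}+C\sqrt\rho$, uniformly over $\Sigma\in\mathcal S$.*

For $\ell_\infty$, this is the familiar debiasing rate $\sqrt{\log p/n}+\rho$. The corollary shows that the same additive term $\rho$ suffices for every such seminorm, however many coordinates it aggregates.

## 4.2 Example 1.2 (continued)

**Corollary 2.** *Let $n\to\infty$ with $\sqrt n\ll s\log p\ll n$. Let $w\ne0$ be supported on a set $G$ with $d\le n/\log^7p$ and $p-d\ge s^2p^\nu$. Then*
$$\inf_{\hat\psi}\sup_{\beta\in\mathcal B,\,\Sigma\in\mathcal S}\mathbb P\big(|\hat\psi-w^\top\beta|\ge c\|w\|\rho\big)\ge\tfrac12-o(1).$$
*With a large constant $C$ in place of $c$, the left side tends to zero.*

Take $w$ to be the indicator of $G$, with $d\gg s$. The rate is then $\sqrt d\,\rho$. For the corresponding testing problem, the information-theoretic lower bound of Xie and Huang (2026) is of order $\sqrt{d/n}+\sqrt s\,\rho$, up to logarithms. They support the larger rate $\sqrt d\,\rho$ by computational evidence. Corollary 2 shows that, for estimation over $\mathcal S$, no procedure improves on the larger rate, whatever its running time. It does not cover their adaptive formulation, in which the alternative may be sparser than the null.

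## 4.3 Example 1.3 (continued)

**Corollary 3.** *Let $d=n$, $p=n^6$ and $s=\lceil n^a\rceil$ with $2/3<a<3/4$. Consider the problem concerning $G$ of testing $\beta_G=0$ against $s$-sparse $\beta_G$ with $\|\beta_G\|^2\ge\Delta$, under the zero-one loss. For any $\Sigma\in\mathcal S$, $\mathcal R(X)$ tends in probability to $0$ if $\Delta= C\rho^{3/2}$, and to $1/2$ if $\Delta= c\rho^{3/2}$. In both cases $\mathcal R^*(K'/\sqrt n,0,K'\rho)\to0$ for every constant $K'$.*

So the opponent's view of the noise cannot be removed from (3.2). A model with a fixed bias of length $O(\rho)$ predicts a consistent test where no conditionally consistent test exists.

# 5 Conclusion and discussion

Within the scope of Theorem 2, conditional inference in sparse regression is a Gaussian shift problem with a partly informed opponent. One number, $s\log p/n$, governs both what the opponent sees and how far it can move the observation.

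Several questions remain open. The converse is proved only for problems about at most $n$ coefficients; for hypotheses on the whole vector we prove achievability alone. For $s\log p<d\le n$, we have not shown that our bounds on the unconditional risk match. The constants $c$ and $K$ differ, so the results give rates but not sharp constants. The proofs use Gaussian design and noise, a known noise level and a known sparsity bound. Finally, the rules involve exhaustive search, and we do not know whether the reduction can be made efficient.

# Supplementary Materials

## A Proof of results in Section 2

**Proof of Lemma 1.** (1) Monotonicity in $\delta$ is clear. The parameter $\sqrt r$ is the correlation between $\xi_1$ and the total noise. The opponent can lower it by mixing $\xi_1$ with independent noise, so the worst-case risk of each rule is nondecreasing in $r$. The statistician can raise $\sigma$ by adding independent noise, which only lowers that correlation. Thus a rule for one game, preceded by the addition of noise, has no larger risk in a game with smaller parameters.

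(2) Against a rule that uses only $Z_G$, the other coordinates of $\xi_1$ serve the opponent only as independent randomization. Conversely, take $\beta_{G^c}=0$ and an opponent who neither reads nor changes the coordinates in $G^c$. Then $Z_{G^c}$ is independent noise.

(3) In $\mathbb R^G$, $\|\xi_1\|\le3\sqrt h$ with probability at least $1-e^{-h}$. Given such a $\xi_1$, the observation has noise level $\sigma\sqrt{1-r}$ and a fixed bias of length at most $\delta+3\sigma\sqrt{rh}$. Now apply (1). $\square$

## B Proof of results in Section 3

We use three lemmas, proved in Appendix D.

**Lemma 2.** *Let $T:\mathbb R^k\to[-1,1]$ be continuous and $\xi\sim\gamma$. Suppose that $\mathbb ET(\xi+\Delta(\xi))\le R$ for every measurable $\Delta$ with $\|\Delta\|\le D$. If $\zeta$ has density at most $e^H$ with respect to $\gamma$ and $\|x\|\le D/2$, then for every $\eta>0$,*
$$\mathbb ET(\zeta+x)\le R+\eta+(4/\eta)e^{H-D^2/16}.$$

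**Lemma 3.** *Let the random matrix $\Gamma\in\mathbb R^{n\times k}$ have density at most $e^H$ with respect to $\gamma$. For $\|y\|\le1/2$ put $V(y)=\Gamma^\top y+\sqrt{1-\|y\|^2}\,\xi$, where $\xi\sim\gamma$ is independent of $\Gamma$. There is a positive semidefinite matrix $\Lambda$ with $\operatorname{tr}\Lambda\le4H$ such that*
$$|\mathbb Ef(V(y))-\mathbb Ef(V(y'))|\le\big[(y-y')^\top\Lambda(y-y')\big]^{1/2}$$
*for all $y,y'$ in that ball and all smooth $1$-Lipschitz $f$ with bounded second derivatives.*

For the third lemma, let $q\ge s^2p^\nu$ and $\rho\le1/2$, and put
$$h_0=\nu h/40,\qquad \tau^2=h_0/n .$$
Take $s$ disjoint blocks of $\{1,\dots,q\}$, each of size $\lfloor q/s\rfloor$. Choose one index uniformly and independently from each block. Let $v\in\mathbb R^q$ equal $s^{-1/2}$ at these indices and zero elsewhere.

**Lemma 4.** *Let $U\in\mathbb R^n$ have density $f$ with respect to $\gamma$, where $\|f\|_4^4\le e^{6h_0}$. Let $\varepsilon\in\mathbb R^n$ and $W_0\in\mathbb R^{n\times q}$ be standard Gaussian, with $U,v,\varepsilon,W_0$ independent. Put $W=Uv^\top+W_0(I-vv^\top)$. Then the laws of $(\tau U+\varepsilon,W)$ and $(\tau U+\varepsilon,W_0)$ are within $\eta_p:=Cp^{-\nu/16}$ in total variation.*

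### B.1 Proof of Theorem 1

The constant $K$ is chosen last, and no other constant in this proof depends on it. Since $K\rho\le1/2$, we may assume that $\rho$ is below any given constant. We also use $e^{-h}\le n^{-1/2}\le\sqrt\rho$.

**Step 1: The net and the pilot.** By tameness and the definition of $\mathcal B$, the set $\Theta$ splits into at most $e^{C_0h}$ cells. Within each cell, parameters differ by at most $p^{-2}$ in norm and losses by at most $2n^{-1/2}$. Let $\mathcal N$ contain one point of each cell.

For a pair $(\beta,\beta')\in\mathcal N^2$, write $g=\beta-\beta'=\|g\|u$ with $u$ a unit vector. By Bernstein's inequality and a union bound, with probability at least $1-e^{-h}$ every pair satisfies
$$\Big|\frac{\|\Xi u\|}{\sqrt n}-1\Big|+\Big|\frac{\langle\Xi u,Xu\rangle}{n}-\kappa^{-1/2}\Big|\le C\sqrt\rho .\tag{B.1}$$
Also, $\|X\|\le3\sqrt{\kappa p}$ with probability at least $1-e^{-p/2}\ge1-e^{-h}$.

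Call a pair *close* if $\|Xg\|^2\le C_1h$, where $C_1=16(C_0+1)$. By Cauchy–Schwarz, (B.1) implies $\|Xu\|\ge c\sqrt n$. Hence a close pair satisfying (B.1) has $\|g\|\le C\sqrt\rho$.

If the true parameter is $\beta\in\mathcal N$, then $\mathbb P(\hat\beta=\beta'\mid\Xi,M)\le e^{-\|Xg\|^2/16}$. So $(\beta,\hat\beta)$ is close with conditional probability at least $1-e^{-h}$.

**Step 2: The rule.** Put $r=C_1\rho/64$, $\delta=K\rho$ and $R=\mathcal R^*_K+\sqrt\rho$. Take $K$ large enough that $K\rho\ge r$ and $K^2/n\ge2\sigma_0^2$.

Choose a rule with risk at most $R$ in the game defining $\mathcal R_K^*$. Let $\hat a$ be this rule preceded by the addition of $N(0,(K^2/n-\sigma_0^2)I)$ noise. By the proof of Lemma 1, $\hat a$ has risk at most $R$ in the game $(\sigma_0,r,\delta)$. The function
$$f_\beta(x)=\mathbb E\,\ell(\beta,\hat a(\beta+\sigma_0x))$$
is the convolution of a $[-1,1]$-valued function with a Gaussian of variance at least one. It is therefore smooth and $1$-Lipschitz, with bounded derivatives.

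In regression we use $\hat a(\hat Z)$. Given $(\Xi,M)$ and $\hat\beta=\beta'$, its risk at $\beta$ is
$$F_{\beta,\beta'}=\mathbb E\Big[f_\beta\Big(-g/\sigma_0+\Xi^\top y+\sqrt{1-\|y\|^2}\,\xi\Big)\,\Big|\,\Xi,M\Big].\tag{B.2}$$
Here $y$ is the projection of $y_0+e/\sqrt{32n}$ onto the ball of radius $1/2$, with $y_0=Xg/(8\sqrt n)$ and an independent $e\sim N(0,I_n)$.

**Step 3: A large deviation bound for one pair.** Fix a pair and condition on $(\Xi u,M)$, which determines $Xg$. Suppose that the pair is close and satisfies (B.1). Put $H=(2C_0+1)h$. We claim that, for a suitable constant $C_2$,
$$\mathbb P\big(F_{\beta,\beta'}>R+C_2\sqrt\rho\mid\Xi u,M\big)\le e^{-H}.\tag{B.3}$$

The restriction of $\Xi$ to $u^\perp$ is a standard Gaussian matrix independent of $(\Xi u,M)$. Suppose that (B.3) fails, and let $\Gamma$ be this matrix conditioned on the event in (B.3). Its density is at most $e^H$, and the average $\bar F$ of $F_{\beta,\beta'}$ over $\Gamma$ exceeds $R+C_2\sqrt\rho$. We now bound $\bar F$ from above.

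Closeness gives $\|y_0\|^2\le r$. On the event $\|e\|\le2\sqrt n$, the projection defining $y$ is therefore inactive. The complement has probability at most $e^{-n/2}$ and contributes $O(\sqrt\rho)$ to each replacement below.

On this event, the argument of $f_\beta$ in (B.2) is $(m+N')u+V(y)$. Here $V$ is as in Lemma 3 on $u^\perp$, and
$$m=\frac{\sqrt n\|g\|}{8}\Big(\frac{\langle\Xi u,Xu\rangle}{n}-\kappa^{-1/2}\Big),\qquad
N'=\frac{\langle\Xi u,e\rangle}{\sqrt{32n}}+\sqrt{1-\|y\|^2}\,\langle u,\xi\rangle .$$
By Step 1, $|m|\le C\sqrt{h\rho}$.

First replace $N'$ by the standard normal variable
$$N=\sqrt{1/32}\,\frac{\langle\Xi u,e\rangle}{\|\Xi u\|}+\sqrt{31/32}\,\langle u,\xi\rangle .$$
This changes $\bar F$ by at most $C\sqrt\rho$, by (B.1) and the bound $\mathbb E\big|\|y\|^2-1/32\big|\le C(\rho+n^{-1/2})$.

Next condition on $(e,\langle u,\xi\rangle)$ and use Lemma 3 to replace $V(y)$ by $V(y_0)$. The matrix $\Lambda$ does not depend on $e$, so the average cost is at most
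$$\Big(\frac{\mathbb E\,e^\top\Lambda e}{32n}\Big)^{1/2}\le\Big(\frac{H}{8n}\Big)^{1/2}\le C\sqrt\rho .$$
Thus
$$\bar F\le\mathbb Ef_\beta\big((m+N)u+V(y_0)\big)+C\sqrt\rho,$$
and $N$ is now independent of $V(y_0)$.

Splitting the Gaussian terms, $Nu+V(y_0)$ has the law of $\sqrt r\,\zeta+\sqrt{1-r}\,\xi_2$, where $\xi_2\sim N(0,I_p)$ is independent of
$$\zeta=N''u+r^{-1/2}\Big(\Gamma^\top y_0+\sqrt{r-\|y_0\|^2}\,\xi''\Big).$$
Here $N''\in\mathbb R$ and $\xi''\in u^\perp$ are fresh standard Gaussians. If $\Gamma$ were standard Gaussian, $\zeta$ would be too. Hence $\zeta$ has density at most $e^H$.

Apply Lemma 2 with
$$T(z)=\mathbb Ef_\beta(\sqrt r\,z+\sqrt{1-r}\,\xi_2),\quad x=\frac{mu}{\sqrt r},\quad D=\frac{\delta}{\sigma_0\sqrt r}=K\sqrt{\frac{h}{\kappa C_1}},\quad\eta=e^{-h}.$$
Its hypothesis is the risk bound of Step 2. Since $\|x\|\le C\sqrt h$, a large $K$ ensures both $\|x\|\le D/2$ and $D^2/16\ge H+2h$. We obtain $\bar F\le R+5e^{-h}+C\sqrt\rho$. For $C_2$ large this is a contradiction, which proves (B.3).

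**Step 4: Conclusion.** Sum (B.3) over the at most $e^{2C_0h}$ pairs and combine with Step 1. With probability at least $1-3e^{-h}$ over $(\Xi,M)$, the rule has conditional risk at most $R+C\sqrt\rho$ throughout $\mathcal N$.

Moving within a cell changes the law of $Y$ by at most $p^{-2}\|X\|$ in total variation, and the loss by at most $2n^{-1/2}$. So the bound extends to $\Theta$. For fixed $(\Xi,M)$, the rule is a randomized function of $Y$, and its worst-case risk bounds $\mathcal R(X)$. The statement about $\bar{\mathcal R}$ follows from (2.1). $\square$

### B.2 Proof of Theorem 2

By enlarging $C$, we may assume that $p$ is large.

**Step 1: Simulating a response from the game.** Put $\lambda=3\sqrt\kappa$. Since $d\le n$, we have $\|X_G\|\le\lambda\sqrt n$ with probability at least $1-e^{-n/2}\ge1-1/p$. Fix such an $X_G$, and let
$$B=X_G/(\lambda\sqrt n),\qquad B'=(I_n-BB^\top)^{1/2}.$$
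Consider the game in $\mathbb R^G$ with
$$\sigma=\frac{\sqrt{1+\tau^2}}{\lambda\sqrt n},\qquad r=\frac{\tau^2}{2(1+\tau^2)},\qquad\delta=\frac{\tau^2}{\sqrt2\,\lambda}.\tag{B.4}$$
By Lemma 1, its value $R^*$ is at least $\mathcal R_c^*$ for a small constant $c$. From its observation $Z$, form
$$Y=X_GZ+\sqrt{1+\tau^2}\,B'\xi_3,\qquad \xi_3\sim N(0,I_n).\tag{B.5}$$

Fix a parameter $\mu\in\Theta_G$ and a strategy $b$. Put $\Delta=\sqrt{2n}\,\lambda\,b(\xi_1)/\tau$, so that $\|\Delta\|^2\le h_0$. Introduce independent standard Gaussians through
$$\sqrt{1+\tau^2/2}\,\xi_2=\tau\xi_2'/\sqrt2+\xi_2'',\qquad\sqrt{1+\tau^2}\,\xi_3=\tau\xi_3'+\xi_3''.$$
Then $Y=X_G\mu+\tau U+\varepsilon$, where
$$U=B(\xi_1+\xi_2'+\Delta)/\sqrt2+B'\xi_3',\qquad\varepsilon=B\xi_2''+B'\xi_3''.$$
The vector $\varepsilon$ is $N(0,I_n)$ and independent of $U$.

The density of $(\xi_1,\xi_2'+\Delta)$ with respect to $\gamma$ has fourth moment $\mathbb Ee^{6\|\Delta\|^2}\le e^{6h_0}$. The random map from this pair to $U$ sends $\gamma$ to $\gamma$. By Jensen's inequality, $U$ satisfies the hypothesis of Lemma 4.

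**Step 2: Hiding $U$ among the nuisance columns.** For $w\in\mathbb R^{n\times q}$, let $R(w)$ be the minimax risk in the model $N(X_G\mu+\tau wv,I_n)$. Here $\mu$ ranges over $\Theta_G$ and $v$ over its possible values. Let
$$A=\{w:R(w)<R^*-\sqrt{\eta_p}\},$$
and suppose that $\gamma(A)>0$. Choose a measurable rule $\hat a(w,Y)$ whose worst-case risk is at most $R'=R^*-\sqrt{\eta_p}/2$ for all $w\in A$.

Let $W$ be as in Lemma 4. Then $Wv=U$, so given $(W,v)$ we have $Y\sim N(X_G\mu+\tau Wv,I_n)$. Hence
$$\mathbb E\big[\big(\ell(\mu,\hat a(W,Y))-R'\big)\mathbf 1_A(W)\big]\le0 .$$
The integrand takes values in an interval of length two. By Lemma 4, the same expectation with $W_0$ in place of $W$ is at most $2\eta_p$.

Now define a rule for the game: draw $W_0$ from $\gamma$ conditioned on $A$, form $Y$ by (B.5), and return $\hat a(W_0,Y)$. For every $\mu$ and $b$, its risk is at most $R'+2\eta_p/\gamma(A)$. This bound must be at least $R^*$, so $\gamma(A)\le4\sqrt{\eta_p}$.

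In case (a), take $q=p-d$. The matrix $X_{G^c}$ is standard Gaussian and independent of $X_G$, and $\mathcal R(X)\ge R(X_{G^c})$. This proves (a).

**Step 3: General covariance.** In case (b), take $\nu=1/20$ and $q=\lceil n^2p^{1/20}\rceil$. Let $J$ be a uniformly random $q$-subset of $G^c$. Consider the sum of $\Sigma_{ij}^2$ over distinct $i,j\in G\cup J$ that are not both in $G$. Each row of $\Sigma$ has norm at most $\kappa$, so this sum has mean at most $C(q^2+qd)/p\le Cq^2/p$. Fix a set $J$ for which this bound holds.

Setting those entries to zero gives a covariance matrix on $G\cup J$ whose eigenvalues still lie in $[1/\kappa,\kappa]$. The Kullback–Leibler divergence between the two laws of $(X_G,X_J)$ is at most $Cnq^2/p\le Cp^{-1/15}$.

Under the modified law, the standardized version $\tilde X_J$ of $X_J$ is standard Gaussian and independent of $X_G$. Restricting the nuisance vector to $J$ and rescaling its coordinates gives $\mathcal R(X)\ge R(\tilde X_J)$. The right side depends only on $(X_G,X_J)$. Step 2 and Pinsker's inequality complete the proof. $\square$

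### B.3 Proof of Theorem 3

The upper bound follows from Theorem 1 and Lemma 1(3).

For the lower bound, take the game (B.4) with $r$ replaced by $0$, so that $b$ is a fixed vector. Draw a standard Gaussian $X_G$, and put $U=X_Gb/\tau+\xi$ with $\xi\sim N(0,I_n)$. Define $W$ as in Lemma 4 with $q=p-d$, and put
$$Y'=X_G\mu+\tau Wv+\varepsilon .$$
Given $v$, the rows of $(X_G,W)$ are i.i.d. copies of $(z_G,\ z_{G^c}+v\langle b,z_G\rangle/\tau)$ with $z\sim N(0,I_p)$. Since $\|b\|/\tau\le1/8$, their covariance lies in $\mathcal S$. Thus $(X_G,W,Y')$ is a mixture of instances of (1.1) with $\beta_G=\mu$.

On the event $\|X_G\|\le\lambda\sqrt n$ we have $\|X_Gb/\tau\|^2\le h_0$, so Lemma 4 applies given $X_G$. On this event, $Y'$ and the vector $Y$ in (B.5) both have conditional law $N(X_G(\mu+b),(1+\tau^2)I)$.

It follows that $(X_G,W_0,Y)$ is within $\eta_p+1/p$ of the above mixture in total variation; off the event, set $Y=0$. This triple can be generated from $Z$ alone. Applying any regression rule to it gives
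$$\mathcal R^*(\sigma,0,\delta)\le\bar{\mathcal R}+2\eta_p+2/p .$$
Lemma 1 completes the proof. $\square$

## C Proof of results in Section 4

**Proof of Corollary 1.** In the game defining $\mathcal R_K^*$, Gaussian concentration gives
$$|Z-\beta|_*\le K\big((w_*+t)/\sqrt n+\rho\big)$$
with probability at least $1-e^{-t^2/2}$. Reject when the $|\cdot|_*$ distance from $Z$ to $\mathcal B_0$ exceeds this bound, and apply Theorem 1. $\square$

**Proof of Corollary 2.** Assume $\|w\|=1$.

For the upper bound, in the game $|w^\top Z-w^\top\beta|\le K\rho+O_P(n^{-1/2})$. Rounding $w^\top\beta$ to a multiple of $\rho$ makes the problem tame, so Theorem 1 applies.

For the lower bound, we use Theorem 3. Measure everything in units of the noise level $c/\sqrt n$, and denote the rescaled parameter by $\theta$. The opponent may add $t=Dw$, where $D=h/\sqrt n\to\infty$.

We construct two product laws for the mean $\vartheta$ of $Z$. Under the first, $\theta=\vartheta-t$ and the bias is $t$. Under the second, $\theta=\vartheta$ and there is no bias.

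Let $k=\lceil\log n\rceil$ and $x_j=2kt_j$. If $|x_j|>1/2$, put $\vartheta_j=t_j$ under both laws. Otherwise, let $L_i$ be the Lagrange weights for interpolation at $x_j$ from the nodes $i=-k,\dots,k$. Then $L_0>0$, and for $i\ne0$,
$$|L_i|=\frac{|x_j|\prod_{l=1}^k(l^2-x_j^2)}{|x_j-i|\,(k-i)!\,(k+i)!}\le2|x_j| .$$
Write $[x]$ for the point mass at $x$. The measures
$$[t_j]+\sum_{i\ne0}L_i^-\,[i/(2k)]\qquad\text{and}\qquad L_0\,[0]+\sum_{i\ne0}L_i^+\,[i/(2k)]$$
have the same moments of orders $0,\dots,2k$, and their common mass is at least one. Their normalizations are the two laws of $\vartheta_j$.

Both laws are supported on $[-1/2,1/2]$. By (E.3), the two laws of $Z$ are within $d4^{-k}=o(1)$ in total variation.

Under either law, $\mathbb P(\theta_j\ne0)\le8k^2|t_j|$ for every $j$. Hence $\mathbb E\|\theta\|_0\le8k^2D\sqrt d=o(s)$, and the parameter is admissible with probability $1-o(1)$.

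Finally, the two means of $w^\top\theta$ differ by $w^\top t=D$, and both variances are at most $1/4$. An estimator with error below $D/4$ would therefore distinguish the two laws. So every estimator has error at least $D/4$ with worst-case probability at least $1/2-o(1)$. $\square$

**Proof of Corollary 3.** Play the game in $\mathbb R^G$, in units of the noise level. The bias bound is $D=\sqrt n\rho$, and $r\asymp\rho$. Uniformly over parameters and strategies,
$$\|Z\|^2-n=\|\theta\|^2+2\sqrt r\langle b,\xi_1\rangle+O_P\big(\sqrt n+(1+D)\|\theta\|+D+D^2\big).$$
With probability tending to one, the second term is at most $4D\sqrt{rn}\asymp n\rho^{3/2}$ in absolute value. Since $a>2/3$, we have $\sqrt n+D^2=o(n\rho^{3/2})$.

Thresholding $\|Z\|^2$ is therefore consistent when $\Delta=C\rho^{3/2}$, and Theorem 1 applies. If $r=0$, the second term vanishes, and the test is consistent for every fixed positive multiple of $\rho^{3/2}$.

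For the lower bound, let the opponent play $b=(\rho/2)\,\xi_1\mathbf 1\{\|\xi_1\|\le2\sqrt n\}$ under the null. Then $Z$ is within $o(1)$ of $N(0,(1+v_0)I_n)$, where $v_0=\rho\sqrt r+\rho^2/4\asymp\rho^{3/2}$.

Under the alternative, take $b=0$. Let the $\theta_j$ be i.i.d., equal to $\pm\sqrt{u_0}$ with probability $s/(4n)$ each and to zero otherwise, where $u_0=2nv_0/s\asymp\sqrt\rho\log p\to0$. With probability tending to one, $\theta$ is $s$-sparse and $\|\theta\|^2\ge nv_0/2$.

The law of $\theta_j$ shares its first three moments with $N(0,v_0)$, and its convolution with $\varphi$ is at least $\varphi/2$. By (E.3), the $\chi^2$ divergence between the two laws of one coordinate of $Z$, ignoring the truncation, is at most
$$C(v_0u_0)^2\le C\rho^4\log^2p=o(1/n),$$
because $a<3/4$. The two laws of $Z$ thus merge in total variation, and Theorem 2(b) applies. $\square$

## D Proofs of Lemmas

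*Proof of Lemma 2.* Let $A=\{z:T(z+x)>R+\eta\}$. We may assume that this open set is non-empty. Let $A'$ be its open $D/2$-neighborhood.

Using a countable dense subset of $A$, choose a measurable $\Delta$ with $\|\Delta\|\le D$ that moves every point of $A'$ into $A+x$. The hypothesis gives
$$R\ge(R+\eta)\gamma(A')-(1-\gamma(A')).$$
Since $R+\eta<1$, it follows that $1-\gamma(A')\ge\eta/2$. By (E.1), $\gamma(A)\le(2/\eta)e^{-D^2/16}$. Finally, $\mathbb ET(\zeta+x)\le R+\eta+2e^H\gamma(A)$. $\square$

*Proof of Lemma 3.* Let $\Gamma'$ be an independent standard Gaussian matrix, and put
$$S=\mathbb E[\Gamma-\Gamma'\mid\Gamma+\Gamma'],\qquad\Lambda=\mathbb ESS^\top .$$
The pair $(\Gamma+\Gamma',\Gamma-\Gamma')/\sqrt2$ has Kullback–Leibler divergence at most $H$ from $\gamma$. A law with mean $m$ has divergence at least $\|m\|^2/2$ from $\gamma$. The chain rule therefore gives $\operatorname{tr}\Lambda=\mathbb E\|S\|_F^2\le4H$.

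By Gaussian integration by parts in $\xi$, the derivative of $y\mapsto\mathbb Ef(V(y))$ in a direction $w$ is
$$\mathbb E\langle\nabla f(V),\Gamma^\top w\rangle-\langle y,w\rangle\,\mathbb E\operatorname{tr}\nabla^2f(V).$$
Without changing the joint law of $(\Gamma,V)$, we may take $V=(\Gamma+\Gamma')^\top y+\sqrt{1-2\|y\|^2}\,\xi$. Integration by parts in $\Gamma'$ gives
$$\mathbb E\langle\nabla f(V),\Gamma'^\top w\rangle=\langle y,w\rangle\,\mathbb E\operatorname{tr}\nabla^2f(V).$$
The derivative therefore equals
$$\mathbb E\langle\nabla f(V),(\Gamma-\Gamma')^\top w\rangle=\mathbb E\langle\nabla f(V),S^\top w\rangle,$$
because $V$ is a function of $(\Gamma+\Gamma',\xi)$. Its absolute value is at most $(w^\top\Lambda w)^{1/2}$. Integrate along the segment from $y'$ to $y$. $\square$

*Proof of Lemma 4.* Let $f_y$ be the density, with respect to $\gamma$, of $U$ given $\tau U+\varepsilon=y$. Averaging over $y$ and applying Cauchy–Schwarz twice, first with weight $\varphi(y)$, we get
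$$\begin{aligned}
\mathbb E\|f_y\|_2&=\int\Big(\int f(u)^2\varphi(y-\tau u)^2\,d\gamma(u)\Big)^{1/2}dy\\
&\le\Big(\int f(u)^2e^{\tau^2\|u\|^2}d\gamma(u)\Big)^{1/2}\\
&\le\big(e^{3h_0}(1-4\tau^2)^{-n/4}\big)^{1/2}\le e^{5h_0/2}=p^{\nu s/16}.
\end{aligned}$$
By Markov's inequality, $\|f_y\|_2\le p^{\nu s/8}$ outside an event of probability at most $p^{-\nu/16}$.

Fix such a $y$. The conditional density of $W$ with respect to $\gamma$ is $L(w)=\mathbb E_vf_y(wv)$. Let $v'$ be an independent copy of $v$, and put $t=\langle v,v'\rangle\in[0,1]$. Under $\gamma$, the vectors $wv$ and $wv'$ are standard Gaussian with correlation $t$.

Since $\|f_y\|_1=1$, Hölder's inequality gives $\int f_y^{1+t}d\gamma\le\|f_y\|_2^{2t}$. Together with (E.2), this yields
$$\int L^2d\gamma\le\mathbb E\|f_y\|_{1+t}^2\le\mathbb E\|f_y\|_2^{4t}\le\mathbb E\,p^{\nu st/2}.$$
The variable $st$ is binomial with parameters $s$ and $1/\lfloor q/s\rfloor$. So the last expression is at most
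$$\exp(2s^2p^{\nu/2}/q)\le\exp(2p^{-\nu/2}).$$
The conditional law of $W$ is thus within $Cp^{-\nu/4}$ of $\gamma$ in total variation. Averaging over $y$ proves the lemma. $\square$

## E Technical tools

**Gaussian concentration** (Maurey, 1991). For every Borel set $A$,
$$\gamma(A)\int e^{\operatorname{dist}(x,A)^2/4}\,d\gamma(x)\le1 .\tag{E.1}$$

**Hypercontractivity** (Nelson, 1973). If $U,U'$ are jointly Gaussian standard vectors with cross-covariance $tI$, where $t\in[0,1]$, then for $f\ge0$,
$$\mathbb Ef(U)f(U')\le\|f\|_{1+t}^2 .\tag{E.2}$$

**Hermite expansion.** Let $F$ be a law on $\mathbb R$ that is compactly supported, or centered Gaussian with variance below one. Let $m_l$ be its moments and $H_l$ the Hermite polynomials. Then, in $L^2(\gamma)$,
$$\frac{F*\varphi}{\varphi}=\sum_{l\ge0}\frac{m_l}{l!}H_l,\qquad\int H_lH_{l'}\,d\gamma=l!\,\mathbf 1\{l=l'\}.\tag{E.3}$$
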